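# Regret Is the Only Bottleneck: Tight Generalization Bounds for Online and Offline Experts without Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Cao and Wan (2025) give an $O(1/\sqrt T)$ generalization bound for a mixture of online and offline experts, and argue that an online method with better regret would not improve it. We determine how much better regret can help. Consider any bounded convex loss, any comparator class, and any learner, proper or improper, with worst-case regret at most $\Gamma$, where $\Gamma\ge1$. Up to universal constants, the best excess risk that this implies at confidence $1-\delta$ is

$$
\min\Big\{1,\ \frac{\Gamma\ln(1/\delta)}{T},\ \frac{\Gamma}{T}+\sqrt{\frac{\ln(1/\delta)}{T}}\Big\}.
$$

The lower bound holds for smooth losses of linear predictors, even when one offline expert is exactly optimal. The upper bound needs no curvature or noise condition. It follows from a deterministic theorem: every learner with regret $\Gamma$ can be converted into an online learner whose instantaneous regrets satisfy $\sum_t r_t+\sum_t r_t^2/(C\Gamma)\le C\Gamma$. The resulting cumulative risk bound holds for arbitrary non-stationary time series.

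## 1 Introduction

Suppose that an online learner has regret far below $\sqrt T$. Can one then learn, with high confidence, at a rate faster than $1/\sqrt T$? We prove that one always can, and we find the optimal rate.

The question comes from the Mixture of Online and Offline Experts (MOOE) of Zhao, Cao and Wan (2025). MOOE keeps a pool of offline experts from past intervals, trains an online expert on the current interval, and combines them by exponential weights. Its generalization bound adds terms of order $1/\sqrt T$ to the average regret. After their Theorem 3, the authors ask whether an online method with smaller regret would save samples. They answer negatively, locate the bottleneck outside the optimization method, and leave its removal to future work.

For some losses in their setting, neither regret nor risk can be improved. The question matters for the losses that do admit smaller regret. In expectation the answer is immediate, but with high probability there are two obstacles. First, existing fast conversions assume curvature of the loss or a noise condition, and a regret bound mentions neither. Second, a mixture of offline experts is improper with respect to the pool, so its excess risk can be negative. A small expectation then says little about the tail. Indeed, averaging the iterates can give deviations of order $1/\sqrt T$ even under constant regret (Audibert 2007).

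We construct a conversion, the Mixture of Subsampled Experts (MOSE), which runs the given learner on subsequences of the data and combines the runs. Our results are as follows.

- Every regret bound can be strengthened by a negative quadratic term at the cost of a constant factor (Theorem 1).
- This gives cumulative excess risk $O(\Gamma\ln(e/\delta))$ on any time series (Theorem 2). For i.i.d. data, polynomially many runs suffice (Theorem 3).
- The rate in the abstract is optimal for all $\Gamma\ge1$, $T$ and $\delta\le1/16$. The order of the quadratic term is also optimal (Theorem 4).

The constants are large and not optimized, and the online conversion takes exponential time.

## 2 Related Work

### 2.1 Online-to-Batch Conversion

For bounded convex losses, averaging the iterates gives excess risk $\Gamma/T+O(\sqrt{\ln(1/\delta)/T})$ (Cesa-Bianchi, Conconi and Gentile 2004). Faster high-probability rates are known under strong convexity (Kakade and Tewari 2008; Zhang, Zhang and Mo 2026), for proper learners under exp-concavity (Mehta 2017), and for second-order algorithms under a Bernstein condition (Koolen, Grünwald and van Erven 2016).

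For improper learners, Wintenberger (2017) and van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2022) cancel the variance with negative terms obtained from curvature. The closest result is Theorem 1 of van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2023). For $\alpha$-exp-concave losses in $[0,1]$, it gives excess risk

$$
O\big((\widetilde\Gamma+\max\{1,1/\alpha\}\ln(1/\delta))/T\big),
$$

where $\widetilde\Gamma$ is the regret on suitably shifted losses. When it applies, this additive bound can be smaller than ours. We borrow its last step, which turns a negative quadratic term into a tail bound. Our contribution is to obtain that term from the regret bound alone. To our knowledge, no earlier general conversion beats $1/\sqrt T$ under this hypothesis only.

### 2.2 Regret Analysis

Small regret is known to constrain the geometry of a problem. See Vovk (1998) and Haussler, Kivinen and Warmuth (1998) for expert advice, and Abernethy et al. (2009) for online convex optimization. These works do not give a conversion for general classes and improper learners.

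Several of our ingredients are known. Experts indexed by subsequences come from Ben-David, Pál and Shalev-Shwartz (2009). Random deletion of losses appears in van Erven, Kotłowski and Warmuth (2014). We count epochs by the weighted majority argument of Littlestone and Warmuth (1994). Our meta expert uses a second-order correction around a reference loss (Cesa-Bianchi, Mansour and Stoltz 2007; Steinhardt and Liang 2014). Profiting from two distant comparators with similar losses is the idea behind the star estimator of Audibert (2007). There the profit comes from curvature, and here it comes from subsampling.

## 3 Problem Statement

In round $t$ of the online interval, a learner outputs $\mathbf w_t\in\mathcal W$, receives a sample $z_t\in\mathcal Z$, and suffers loss $f_t(\mathbf w_t)=f(\mathbf w_t,z_t)$. It is compared with a nonempty class $\mathcal U\subseteq\mathcal W$, which is fixed before the interval begins.

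**Assumption 1.** The set $\mathcal W$ is convex, and each $f(\cdot,z)$ is convex with values in $[0,1]$.

**Assumption 2.** We are given $\Gamma\ge1$ and a map $A$ from lists of samples to $\mathcal W$ such that, for all $n\le T$, all $z_1,\dots,z_n\in\mathcal Z$ and all $\mathbf u\in\mathcal U$,

$$
\sum_{t=1}^n\big[f(A(z_1,\dots,z_{t-1}),z_t)-f(\mathbf u,z_t)\big]\le\Gamma .
$$

In the *MOOE setting*, $z=(\mathbf x,y)$ and $f(\mathbf w,z)=l(\langle\mathbf w,\mathbf x\rangle,y)$, with $l$ smooth and with $\mathbf w,\mathbf x$ bounded in a Hilbert space. The class $\mathcal U$ may be the offline pool or all of $\mathcal W$. Our upper bounds use none of this structure, while our lower bounds all lie within it.

For a distribution $\mathcal D$, let $L_{\mathcal D}(\mathbf w)=\mathbb E_{z\sim\mathcal D}f(\mathbf w,z)$. The excess risk of $\mathbf w$ is $L_{\mathcal D}(\mathbf w)-\inf_{\mathcal U}L_{\mathcal D}$. An estimator is a possibly randomized map from $T$ i.i.d. samples to $\mathcal W$. Let $\varepsilon^*(T,\delta)$ be the infimum of all $\varepsilon$ such that some estimator has, for every $\mathcal D$, excess risk at most $\varepsilon$ with probability at least $1-\delta$. We write $m=\ln(1/\delta)$ and make the usual measurability assumptions.

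For $\mathbf u\in\mathcal U$, the plain letter $u$ denotes its loss sequence $u_t=f_t(\mathbf u)$. For a set $I$ of rounds, let $\|a\|_I^2=\sum_{t\in I}a_t^2$. For $s\in\{0,1\}$, define

$$
\Delta_I^s(\mathbf u)=\sup\Big\{\|u'-u\|_I^2:\ \mathbf u'\in\mathcal U,\ \sum_{t\in I}(u'_t-u_t)\le s\Big\}.
$$

This measures how far from $\mathbf u$ a comparator can be while doing about as well on $I$.

## 4 Mixture of Subsampled Experts

MOSE divides the rounds into epochs as the data arrive. Its parameters are

$$
\eta=\frac{2^{-16}}{\Gamma},\qquad \lambda=\frac{2^{-32}}{\Gamma},\qquad V=2^{54}\Gamma^2,\qquad p=2^{-38}.
$$

They satisfy

$$
p\eta V=\Gamma,\qquad pV=2^{16}\Gamma^2,\qquad \lambda\eta V=64,\qquad \lambda=2^{-16}\eta. \tag{1}
$$

### 4.1 Subsampled Expert

An expert $\omega$ is specified by a *mode* $k\in\{0,1,2,\dots\}$ for each epoch and a bit $\xi_t$ for each round. It owns a permanent list of samples, which is initially empty.

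In an epoch of mode $0$, its active list is the permanent list. In any other epoch, its active list is a new empty list, which is discarded when the epoch ends. In round $t$ the expert proposes $\mathbf w_t^\omega=A(\text{active list})$, and then appends $z_t$ to that list if $\xi_t=1$. Its loss is $a_t^\omega=f_t(\mathbf w_t^\omega)$.

Under the prior $\pi$, the modes are independent. Mode $0$ has probability $31/32$, and mode $k\ge1$ has probability $2^{-5-k}$. Given the modes, the bits are independent, with mean $2^{-k}p$ in an epoch of mode $k$.

### 4.2 Reference Loss

Call $\omega$ *settled* on an interval $I$ if some $\mathbf u\in\mathcal U$ satisfies

$$
\|a^\omega-u\|_I^2\le V\quad\text{and}\quad\Delta^0_I(\mathbf u)\le V. \tag{2}
$$

Let $M(\omega)$ count the completed epochs on which $\omega$ was not settled. During the current epoch, let $\mu$ be the distribution proportional to $\pi(\omega)2^{-M(\omega)}$.

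After seeing $z_t$, MOSE takes the reference loss $c_t$ to be the smallest median of $a_t^\omega$ under $\mu$. It closes the epoch as soon as the experts settled on the epoch so far have $\mu$-mass below $3/4$.

### 4.3 Meta Expert

The meta expert uses the weights

$$
\alpha_t(\omega)\propto\pi(\omega)\exp\Big(-\sum_{s<t}\big[\lambda(a_s^\omega-c_s)+2\lambda^2(a_s^\omega-c_s)^2\big]\Big). \tag{3}
$$

**Algorithm 1 (MOSE).** The input is $A$, $\mathcal U$ and $\Gamma$. Open an epoch at round 1. For $t=1,\dots,T$:

1. Output $\mathbf w_t=\mathbb E_{\omega\sim\alpha_t}\mathbf w_t^\omega$.
2. Receive $z_t$ and compute $c_t$.
3. Let $I$ be the current epoch through round $t$. If $\mu\{\omega\text{ settled on }I\}<3/4$, close the epoch, update $M$, and open a new epoch at round $t+1$.

Step 1 involves only the bits before round $t$ and the modes of epochs already opened. It therefore depends only on $z_1,\dots,z_{t-1}$. There are finitely many distinct proposals, so $\mathbf w_t\in\mathcal W$.

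## 5 Theoretical Guarantees

We first show that the reference loss approximates every comparator, with an error proportional to the amount by which some mixture of experts beats that comparator. The regret and generalization bounds follow, and we then give matching lower bounds. Throughout, $C=2^{39}$.

### 5.1 Approximation of a Comparator

Fix a data sequence and $n\le T$. The epochs are then deterministic. We cut the last one at round $n$, and norms without a subscript are over rounds $1,\dots,n$.

**Lemma 1.** For every epoch $I$ and every $\mathbf u\in\mathcal U$,

$$
\|c-u\|_I^2\le16\max\{V,\Delta_I^1(\mathbf u)\}+1 .
$$

Assumption 2 also holds on subsequences that are biased against $A$. To exploit this, fix a set of rounds $I$, a comparator $\mathbf u$ and a rate $q\in(0,p]$. The *tilted run* starts with an empty list and visits $I$ in order. In round $t$ it sets $e_t=f_t(A(\text{list}))-u_t$ and appends $z_t$ with probability $q(1+\eta e_t)$.

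**Lemma 2.** The tilted run has the following properties.

(a) $\mathbb E\sum_{t\in I}(e_t+\eta e_t^2)\le\Gamma/q$.

(b) Suppose that $\mathbf u'\in\mathcal U$ and $v=\|u'-u\|_I^2$ satisfy $\sum_{t\in I}(u'_t-u_t)\le\eta v/4$ and $pV/2\le qv\le pV$. Then

$$
\mathbb E\sum_{t\in I}\Big(e_t+\frac\eta2e_t^2\Big)\le-\frac{\eta v}{4}.
$$

(c) The KL divergence of its bits from independent Bernoulli$(q)$ bits is at most $\mathbb E\|e\|_I^2/V$.

Part (b) takes the place of curvature. On a random subsequence, one of two distant comparators wins by a sizeable margin, and $A$ must nearly match the winner. Combining the two lemmas with a count of the epochs gives the main estimate.

**Lemma 3.** For every $\mathbf u\in\mathcal U$ there are a distribution $\rho$ over experts and a number $Y\ge V$ such that

$$
\mathbb E_\rho\sum_{t=1}^n(a_t^\omega-u_t)\le\frac54\eta V-\frac14\eta Y,
$$

$$
\mathbb E_\rho\|a^\omega-u\|^2\le Y,\qquad \mathrm{KL}(\rho\|\pi)\le\frac{8Y}{V},\qquad \|c-u\|^2\le1200\,Y .
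$$

The number $Y$ may be large. All three costs in the second line are proportional to $Y$, and so is the gain in the first line.

### 5.2 Regret Bound

**Theorem 1.** Under Assumptions 1 and 2, for every data sequence, every $n\le T$ and every $\mathbf u\in\mathcal U$, the instantaneous regrets $r_t=f_t(\mathbf w_t)-f_t(\mathbf u)$ of MOSE satisfy

$$
\sum_{t=1}^n r_t+\frac1{C\Gamma}\sum_{t=1}^n r_t^2\le C\Gamma .
$$

Conversely, this inequality implies regret at most $C\Gamma$. The two kinds of guarantee are therefore equivalent for every bounded convex problem, up to a universal factor.

### 5.3 Generalization Error Bound

For an arbitrary random sequence, let $L_t(\mathbf w)=\mathbb E[f(\mathbf w,z_t)\mid z_1,\dots,z_{t-1}]$ for each fixed $\mathbf w$.

**Theorem 2.** Suppose that Assumption 1 holds, and that Assumption 2 holds for horizon $n$ with bound $\Gamma(n)$. Run MOSE for $T$ rounds, restarting it every $n$ rounds. For every process and every fixed $\mathbf u\in\mathcal U$, with probability at least $1-\delta$,

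$$
\sum_{t=1}^{\tau}\big[L_t(\mathbf w_t)-L_t(\mathbf u)\big]\le C\,\Gamma(n)\big(\lceil T/n\rceil+m\big)\qquad\text{for all }\tau\le T .
$$

For i.i.d. data, with probability at least $1-\delta$, the excess risk of $\overline{\mathbf w}=\frac1T\sum_t\mathbf w_t$ is at most the right side divided by $T$.

Taking $n=T$ gives excess risk $C\Gamma(1+m)/T$. If $\Gamma(n)=O(n^a)$ and $1\le m\le T$, taking $n=\lceil T/m\rceil$ gives $O((m/T)^{1-a})$. The cumulative bound needs neither stationarity nor mixing.

When a complete i.i.d. interval is turned into an offline expert, the conversion can be made much cheaper. Assume that the following two optima are attained, as they are for a finite pool. All sums and norms are over the $T$ samples.

1. Find an empirical minimizer $\widehat{\mathbf u}\in\mathcal U$.
2. Let $v$ be the maximum of $\|u'-\widehat u\|^2$ over those $\mathbf u'\in\mathcal U$ with $\sum_t(u'_t-\widehat u_t)\le\frac\eta4\|u'-\widehat u\|^2$.
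3. Let $k\ge0$ be the least integer with $v\le2^kV$. Make $T^2$ independent tilted runs with comparator $\widehat{\mathbf u}$ and rate $2^{-k}p$. Output the average of their proposals over all runs and all rounds.

**Theorem 3.** Under Assumptions 1 and 2, this estimator has excess risk at most $C\Gamma(1+m)/T$ with probability at least $1-\delta$.

### 5.4 Lower Bound

**Theorem 4.** Let $\Gamma\ge1$, $T\ge1$ and $0<\delta\le1/16$, and put

$$
\Psi=\min\Big\{1,\ \frac{\Gamma m}{T},\ \frac\Gamma T+\sqrt{\frac mT}\Big\}.
$$

(a) Every problem satisfying Assumptions 1 and 2 has $\varepsilon^*(T,\delta)\le2C\Psi$.

(b) Some problem in the MOOE setting, with a finite pool $\mathcal U$, admits regret at most $\Gamma$ at all horizons and has $\varepsilon^*(T,\delta)\ge\Psi/512$.

(c) Some problem in the MOOE setting, with two offline experts, admits regret at most $\Gamma$ at all horizons and has the following property. For every deterministic learner there are a sequence and a comparator with

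$$
\sum_{t=1}^Tr_t+\frac4\Gamma\sum_{t=1}^Tr_t^2\ge\frac{T}{8\Gamma}.
$$

In (b), the distribution belongs to a known finite list, and the pool contains a minimizer over $\mathcal W$ of each listed risk. The bound thus holds even if the current distribution is an exact recurrence of a past one and every offline expert was trained perfectly. Part (c) shows that the coefficient of the quadratic term in Theorem 1 has the right order.

## 6 An Example with Intermediate Regret

The instances in Theorem 4(b) depend on $T$ and $\delta$. The restarted bound of Theorem 2 can also be tight on a single fixed problem. Let $\mathcal W=[-1,1]$, $\mathcal U=\{-1,1\}$, $x\in[0,1]$, $y\in\{-1,1\}$, and

$$
l(s,y)=\frac12-\frac{ys}{4}+\frac{s^4}{16}.
$$

This loss is smooth and convex. It is not exp-concave for any positive parameter, because $l''(0,y)=0$ and $l'(0,y)\ne0$. No nontrivial Bernstein condition holds uniformly, because uniform labels make the two experts tie.

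**Proposition 1.** For this problem, Assumption 2 holds with $\Gamma(n)=2n^{1/3}$, and $\varepsilon^*(T,\delta)=\Theta((m/T)^{2/3})$ uniformly over $\ln16\le m\le T$.

The classical conversion guarantees only $O(\sqrt{m/T})$ here, whereas Theorem 2 recovers the minimax rate from the regret bound.

## 7 Conclusion

We determined how far the generalization bound of MOOE can be improved by improving regret. Regret $o(\sqrt T)$ always gives excess risk $o(1/\sqrt T)$ at any fixed confidence, and Theorem 4 gives the exact worst-case order. The reason is that every regret bound can be given a negative quadratic term. Whether the online conversion can be done with polynomially many calls to the learner remains open.

## Appendix: Proofs

Besides the Hoeffding–Azuma and Ville inequalities, we use three standard facts.

**(F1)** For bounded $g$, $\ln\mathbb E_\pi e^{g}\ge\mathbb E_\rho g-\mathrm{KL}(\rho\|\pi)$.

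**(F2)** For an $\alpha$-exp-concave loss, the exponentially weighted average of $K$ experts with step size $\alpha$ has regret at most $(\ln K)/\alpha$ at all horizons (Cesa-Bianchi and Lugosi 2006, Section 3.3). A scalar loss is $\alpha$-exp-concave if $l''\ge\alpha(l')^2$.

**(F3)** For distributions $P,P'$ and any event $E$, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$. This is the Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2).

### Proof of Lemma 1

Let $I'$ be $I$ without its last round, and put $B=\max\{V,\Delta_I^1(\mathbf u)\}$. The last round contributes at most 1, so it suffices to show $\|c-u\|_{I'}^2\le16B$ for nonempty $I'$.

The epoch did not close at the end of $I'$. Hence the set $S$ of experts settled on $I'$ has $\mu(S)\ge3/4$. Take $\omega\in S$, and let $\mathbf u^\circ$ satisfy (2) for $\omega$ on $I'$. There are two cases.

- If $\sum_{I'}u_t\le\sum_{I'}u_t^\circ$, then $\|u-u^\circ\|_{I'}^2\le\Delta_{I'}^0(\mathbf u^\circ)\le V$.
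- Otherwise $\sum_I(u^\circ_t-u_t)\le1$, so $\|u-u^\circ\|_{I'}^2\le\Delta_I^1(\mathbf u)$.

In both cases the triangle inequality gives $\|a^\omega-u\|_{I'}^2\le4B$.

Since $c_t$ is a median, the event $|a_t^\omega-u_t|\ge|c_t-u_t|$ has $\mu$-mass at least $1/2$. Its intersection with $S$ has mass at least $1/4$. Therefore

$$
(c_t-u_t)^2\le4\,\mathbb E_\mu\big[\mathbf 1_S\,(a_t^\omega-u_t)^2\big].
$$

The distribution $\mu$ is fixed within the epoch, so summing over $I'$ gives the bound $16B$. ∎

### Proof of Lemma 2

Let $\xi_t$ indicate that $z_t$ is appended. The data are fixed, so $e_t$ and $q_t=q(1+\eta e_t)$ are determined by the earlier bits. Also $q/2\le q_t\le3q/2\le1/2$. Conditioning on the earlier bits gives

$$
\mathbb E\sum_t\xi_te_t=q\,\mathbb E\sum_t(e_t+\eta e_t^2). \tag{4}
$$

**(a)** Apply Assumption 2 to the appended samples. It gives $\sum_t\xi_te_t\le\Gamma$ for every realization. Now use (4).

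**(b)** Put $d_t=u'_t-u_t$. Applying Assumption 2 to both comparators gives

$$
\sum_t\xi_te_t\le\Gamma+\min\Big\{0,\sum_t\xi_td_t\Big\}. \tag{5}
$$

Let $X_t=(\xi_t-q_t)d_t$ and $N=\sum_tX_t$. The hypothesis on $\sum_td_t$ and the inequality $2e_td_t\le e_t^2+d_t^2$ give

$$
\sum_t\xi_td_t=N+q\sum_td_t+q\eta\sum_te_td_t\le N+q\eta\Big(\frac{3v}4+\frac{\|e\|_I^2}2\Big).
$$

The last summand is nonnegative. Since $\mathbb EN=0$, we have $\mathbb E\min\{0,N\}=-\mathbb E|N|/2$. Equations (4) and (5) now yield

$$
\mathbb E\sum_t\Big(e_t+\frac\eta2e_t^2\Big)\le\frac{\Gamma-\mathbb E|N|/2}{q}+\frac{3\eta v}4. \tag{6}
$$

It remains to bound $\mathbb E|N|$ from below. Put $S=qv$, so that $S\ge2^{15}\Gamma^2$ by (1). The $X_t$ are martingale differences with $|X_t|\le1$. Their conditional variances lie between $qd_t^2/4$ and $3qd_t^2/2$. Thus $\mathbb EN^2\ge S/4$, and every partial sum has second moment at most $3S/2$.

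For real $b$ and $|x|\le1$, the bound $4bx^3\le2b^2x^2+2x^4$ implies

$$
(b+x)^4\le b^4+4b^3x+(8b^2+3)x^2 .
$$

Applying this to each increment gives $\mathbb EN^4\le(12S+3)\cdot3S/2\le25S^2$. By Hölder's inequality,

$$
\mathbb E|N|\ge\frac{(\mathbb EN^2)^{3/2}}{(\mathbb EN^4)^{1/2}}\ge\frac{\sqrt S}{40}\ge4\Gamma .
$$

Finally, $\Gamma/q\ge\Gamma v/(pV)=\eta v$. The right side of (6) is therefore at most $-\eta v/4$.

**(c)** Bounding KL divergence by $\chi^2$ divergence, round $t$ contributes at most

$$
\frac{(q_t-q)^2}{q(1-q)}\le2p\eta^2e_t^2\le\frac{e_t^2}{V}.
$$

The chain rule completes the proof. ∎

### Proof of Lemma 3

Let the epochs be $I_1,\dots,I_J$. Call $I_j$ *quiet* if $\Delta_{I_j}^1(\mathbf u)\le V$, and *contested* otherwise.

**Defining $\rho$.** Give every quiet epoch mode $0$. Draw the bits in these epochs from a single tilted run on their union, with comparator $\mathbf u$ and rate $p$.

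For each contested epoch $I_j$, choose $\mathbf u'\in\mathcal U$ with $\sum_{I_j}(u'_t-u_t)\le1$ such that $v_j=\|u'-u\|_{I_j}^2$ satisfies

$$
v_j>V,\qquad v_j\ge\tfrac12\Delta^1_{I_j}(\mathbf u).
$$

Give this epoch the mode $k_j\ge1$ with $2^{k_j-1}V<v_j\le2^{k_j}V$. Draw its bits from an independent tilted run with comparator $\mathbf u$ and rate $q=2^{-k_j}p$. Lemma 2(b) applies to this run, because $1\le\eta v_j/4$ and $pV/2<qv_j\le pV$.

Set

$$
Q=\mathbb E_\rho\|a^\omega-u\|^2,\qquad H=\sum_{j\text{ contested}}v_j,\qquad Y=V+Q+H .
$$

In particular, $Y\ge V$ and $Q\le Y$.

**Bounding the loss.** Use Lemma 2(a) on the quiet epochs and Lemma 2(b) on each contested epoch. Since $\Gamma/p=\eta V$,

$$
\mathbb E_\rho\sum_t(a_t^\omega-u_t)\le\eta V-\frac\eta4(Q+H)=\frac54\eta V-\frac14\eta Y. \tag{7}
$$

**Bounding the divergence.** The modes are deterministic under $\rho$. A quiet mode costs $\ln(32/31)\le1/31$. A contested mode costs $(5+k_j)\ln2\le5v_j/V$, because $1\le k_j\le2^{k_j-1}<v_j/V$. By Lemma 2(c), the bits cost at most $Q/V$. Hence

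$$
\mathrm{KL}(\rho\|\pi)\le\frac J{31}+\frac{5(Q+H)}V. \tag{8}
$$

**Counting the epochs.** Let $M$ count the unsettled epochs among the first $J-1$, all of which were closed. At each closing, more than a quarter of the current weight is halved. Therefore

$$
\mathbb E_\pi2^{-M}\le(7/8)^{J-1}\le e^{-(J-1)/8}.
$$

There are at most $H/V$ contested epochs. If $\omega$ is unsettled on a quiet epoch $I$, then $\|a^\omega-u\|_I^2>V$, since otherwise $\mathbf u$ would satisfy (2). Thus $\mathbb E_\rho M\le(Q+H)/V$. By (F1) and (8),

$$
\frac{J-1}8\le\mathbb E_\rho M+\mathrm{KL}(\rho\|\pi)\le\frac J{31}+\frac{6(Q+H)}V.
$$

It follows that $23J/248\le6Y/V$, so $J\le65Y/V$. Substituting into (8) gives $\mathrm{KL}(\rho\|\pi)\le8Y/V$.

**Bounding the reference error.** Summing Lemma 1 over the epochs gives

$$
\|c-u\|^2\le17VJ+32H\le1200Y. \qquad∎
$$

### Proof of Theorem 1

For $|x|\le1/8$ we have $e^{-x-2x^2}\le1-x-x^2$. Indeed, with $y=x+x^2$,

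$$
-\ln(1-y)\le y+\frac{y^2}{2(1-|y|)}\le y+x^2 .
$$

Let $Z_t$ be the normalizer in (3), so that $Z_1=1$, and put $\bar a_t=\mathbb E_{\alpha_t}a_t^\omega$. The inequality above and Jensen's inequality give

$$
\ln\frac{Z_{t+1}}{Z_t}\le-\lambda(\bar a_t-c_t)-\lambda^2(\bar a_t-c_t)^2 .
$$

Sum over $t\le n$, and bound $\ln Z_{n+1}$ from below by (F1), with $\rho$ from Lemma 3. This gives

$$
\sum_t(\bar a_t-c_t)+\lambda\|\bar a-c\|^2\le\mathbb E_\rho\Big[\sum_t(a_t^\omega-c_t)+2\lambda\|a^\omega-c\|^2\Big]+\frac{\mathrm{KL}(\rho\|\pi)}\lambda .
$$

Add $\sum_t(c_t-u_t)+\lambda\|c-u\|^2$ to both sides. On the left, use $\|\bar a-c\|^2+\|c-u\|^2\ge\frac12\|\bar a-u\|^2$. On the right, use Lemma 3, which also gives $\mathbb E_\rho\|a^\omega-c\|^2\le2Y+2400Y$. We obtain

$$
\sum_t(\bar a_t-u_t)+\frac\lambda2\|\bar a-u\|^2\le\frac54\eta V+Y\Big(-\frac\eta4+6004\lambda+\frac8{\lambda V}\Big).
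$$

By (1), $6004\lambda\le\eta/8$ and $8/(\lambda V)=\eta/8$. So the right side is at most $\frac54\eta V\le C\Gamma$.

Convexity gives $r_t\le\bar a_t-u_t$. The map $x\mapsto x+\lambda x^2/2$ is increasing on $[-1,1]$, and $\lambda/2\ge1/(C\Gamma)$. The theorem follows. ∎

### Proof of Theorem 2

For $|x|\le1/2$ we have $e^{-x-x^2}\le1-x$. Hence any random variable $r\in[-1,1]$ and any $\theta\in(0,1/2]$ satisfy

$$
\mathbb E\exp\big(\theta(\mathbb Er-r-\theta r^2)\big)\le e^{\theta\mathbb Er}(1-\theta\,\mathbb Er)\le1. \tag{9}
$$

Take $\theta=1/(C\Gamma(n))$. Applying (9) conditionally shows that

$$
\exp\Big(\theta\sum_{t\le\tau}\big[L_t(\mathbf w_t)-L_t(\mathbf u)-r_t-\theta r_t^2\big]\Big)
$$

is a nonnegative supermartingale starting at 1. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$. Theorem 1, applied to each block, gives $\sum_{t\le\tau}(r_t+\theta r_t^2)\le\lceil T/n\rceil C\Gamma(n)$. This proves the first claim.

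For i.i.d. data, apply Jensen's inequality to $\overline{\mathbf w}$, and let $L_{\mathcal D}(\mathbf u)$ decrease to the infimum. The events on which $L_{\mathcal D}(\overline{\mathbf w})-L_{\mathcal D}(\mathbf u)$ exceeds the bound increase along this sequence, so their union has probability at most $\delta$. ∎

### Proof of Theorem 3

Treat all $T$ rounds as one epoch, so that $\pi$ does not depend on the data. Let $\rho$ be the law of an expert with mode $k$ whose bits come from the tilted run.

Put $Q=\mathbb E_\rho\|a^\omega-\widehat u\|^2$, $H=v\,\mathbf 1\{k\ge1\}$ and $Y=V+Q+H$. Apply Lemma 2(a) if $k=0$ and Lemma 2(b) otherwise. As in (7) and (8),

$$
\mathbb E_\rho\sum_t(a_t^\omega-\widehat u_t)\le\frac54\eta V-\frac14\eta Y,\qquad\mathrm{KL}(\rho\|\pi)\le\frac{8Y}V .
$$

Fix $\mathbf u\in\mathcal U$ and let $g=\sum_t(u_t-\widehat u_t)\ge0$. If $\mathbf u$ is feasible in step 2, then $\|u-\widehat u\|^2\le v\le Y$. Otherwise $\|u-\widehat u\|^2<4g/\eta$. In both cases,

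$$
\mathbb E_\rho\|a^\omega-u\|^2\le4Y+8g/\eta .
$$

We next use the PAC-Bayesian argument for martingales (Seldin et al. 2012). For fixed $\omega$, the proposal $\mathbf w_t^\omega$ depends only on earlier samples. By (9),

$$
G(\omega)=\lambda\sum_t\big[L_{\mathcal D}(\mathbf w_t^\omega)-L_{\mathcal D}(\mathbf u)-(a_t^\omega-u_t)-\lambda(a_t^\omega-u_t)^2\big]
$$

satisfies $\mathbb Ee^{G(\omega)}\le1$. By Markov's inequality, $\mathbb E_\pi e^{G}\le2/\delta$ with probability at least $1-\delta/2$. On this event, (F1) and (1) give

$$
\begin{aligned}
\mathbb E_\rho\sum_t\big[L_{\mathcal D}(\mathbf w_t^\omega)-L_{\mathcal D}(\mathbf u)\big]
&\le\frac54\eta V-\frac{\eta Y}4-g+\lambda\Big(4Y+\frac{8g}\eta\Big)+\frac{\eta Y}8+\frac{\ln(2/\delta)}\lambda\\
&\le\frac54\eta V+\frac{\ln(2/\delta)}\lambda .
\end{aligned}
$$

Given the data, the time-averaged risks of the $T^2$ runs are i.i.d. in $[0,1]$. By Hoeffding's inequality, with probability at least $1-\delta/2$ their average exceeds its mean by at most $\sqrt{\ln(2/\delta)/2}\,/T$.

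By convexity, the output therefore has risk at most $L_{\mathcal D}(\mathbf u)+C\Gamma(1+m)/T$ with probability at least $1-\delta$. Pass to the infimum as in Theorem 2. ∎

### Proof of Theorem 4

**(a)** The bound 1 is trivial. Since $m\ge1$, Theorem 2 gives $2C\Gamma m/T$. Averaging the iterates of $A$ and applying the Hoeffding–Azuma inequality gives $\Gamma/T+\sqrt{2m/T}$. Take the best of the three.

**(b)** We use the standard two-point and hypercube arguments. Put

$$
\Psi_1=\min\{1,\ \Gamma m/T,\ \sqrt{m/T}\},\qquad\Psi_2=\min\{1,\ \Gamma/T\}.
$$

Since $\Psi\le\Psi_1+\Psi_2$, it suffices to give instances with lower bounds $\Psi_1/72$ and $\Psi_2/256$.

*First instance.* Let $\mathcal W=[-1,1]$, $\mathcal U=\{-1,1\}$, $x\in[0,1]$, $y\in\{-1,1\}$, and

$$
l(s,y)=\frac12-\frac{ys}4+\frac{s^2}{8\Gamma}. \tag{10}
$$

On $[-1,1]$ this loss lies in $[0,1]$, with $|l'|\le1/2$ and $l''=1/(4\Gamma)$. It is $(1/\Gamma)$-exp-concave, so (F2) gives regret at most $\Gamma\ln2$.

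Set $\epsilon=\frac13\min\{1,\sqrt{m/T}\}$ and $b=\min\{1,\Gamma\epsilon\}$. Under $\mathcal D_\pm$, let $x=b$ and $\mathbb Ey=\pm\epsilon$. The point $\pm1$ minimizes $L_{\mathcal D_\pm}$ over $\mathcal W$. For $w\le0$,

$$
L_{\mathcal D_+}(w)-L_{\mathcal D_+}(1)=\frac{\epsilon b}4(1-w)-\frac{b^2}{8\Gamma}(1-w^2)\ge\frac{\epsilon b}8\ge\frac{\Psi_1}{72}.
$$

The symmetric bound holds under $\mathcal D_-$ for $w\ge0$. Moreover,

$$
\mathrm{KL}(\mathcal D_+^T\|\mathcal D_-^T)=T\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3T\epsilon^2\le\frac m3 .
$$

By (F3), under one of the two distributions the estimator falls in the wrong half of $\mathcal W$ with probability at least $\frac14\delta^{1/3}>\delta$.

*Second instance.* Let $d=\min\{\lfloor\Gamma\rfloor,T\}$, $\mathcal W=[-1,1]^d$ and $\mathcal U=\{-1,1\}^d$. Let $\mathbf x\in\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_d\}$, $y\in\{-1,1\}$ and $l(s,y)=(s-y)^2/8$. This loss is 1-exp-concave, so (F2) gives regret at most $d\ln2\le\Gamma$.

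For $\sigma\in\mathcal U$, let $\mathcal D_\sigma$ give mass $1/(2T)$ to each $(\mathbf e_i,\sigma_i)$ and the remaining mass to $(\mathbf 0,1)$. The excess risk of $\mathbf w$ is then $\sum_i(w_i-\sigma_i)^2/(16T)$.

Draw $\sigma$ uniformly. Coordinate $i$ is unseen with probability $(1-1/(2T))^T\ge1/2$. Given that it is unseen, the output has $w_i\sigma_i\le0$ with probability at least $1/2$. So the fraction of coordinates with $w_i\sigma_i\le0$ has mean at least $1/4$, and it is at least $1/8$ with probability at least $1/7$.

Hence, for some $\sigma$, the excess risk is at least $d/(128T)\ge\Psi_2/256$ with probability at least $1/7>\delta$.

**(c)** Use (10) with $x=1$ and independent uniform labels. For either comparator, $\mathbb Er_t\ge-1/(8\Gamma)$. The two instantaneous regrets differ by $1/2$, so the average of their squares is at least $1/16$. Averaged over the two comparators, the expectation of $r_t+4r_t^2/\Gamma$ is therefore at least $1/(8\Gamma)$. Sum over $t$, and choose a sequence and a comparator that attain at least the mean. ∎

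### Proof of Proposition 1

Run the exponentially weighted average of the two experts with step size $\nu=n^{-1/3}$. In a given round, let $s$ be the prediction of an expert drawn from the current weights. Let $\bar s$ and $h$ be its mean and variance.

For all real $b$ and $x$,

$$
(b+x)^4-b^4-4b^3x=x^2(6b^2+4bx+x^2)\ge x^4/3 .
$$

Hence $l(\bar s,y)\le\mathbb E\,l(s,y)-h^2/48$. Since $|l'|\le1/2$, the variance of $l(s,y)$ is at most $h/4$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$
l(\bar s,y)\le-\frac1\nu\ln\mathbb Ee^{-\nu l(s,y)}+\frac{\nu h}4-\frac{h^2}{48}\le-\frac1\nu\ln\mathbb Ee^{-\nu l(s,y)}+\frac{3\nu^2}4 .
$$

The logarithms telescope. On at most $n$ rounds, the regret is thus at most $(\ln2)/\nu+3n\nu^2/4\le2n^{1/3}$. Theorem 2 with $n=\lceil T/m\rceil$ gives $\varepsilon^*(T,\delta)=O((m/T)^{2/3})$.

For the lower bound, take $\epsilon=\frac13\sqrt{m/T}$, $x=\epsilon^{1/3}$ and $\mathbb Ey=\pm\epsilon$. An output in the wrong half of $\mathcal W$ has excess risk at least

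$$
\frac{\epsilon x}{4}-\frac{x^4}{16}=\frac3{16}\epsilon^{4/3}.
$$

As in Theorem 4(b), this happens with probability greater than $\delta$ under one of the two distributions. ∎
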